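# Neuronal random projection: Optimal dimension with few connections

Claude

*Autonomous unpublished manuscript*

**Abstract** How large must a network be in order to compute a random summary that preserves distances? Arriaga and Vempala showed that one layer of $nk$ independent random weights maps $\mathbf R^n$ to $\mathbf R^k$ and preserves a given squared length up to a factor $1\pm\epsilon$, except with probability $2e^{-(\epsilon^2-\epsilon^3)k/4}$. We obtain the same leading exponent $\epsilon^2k/4$ with $O(n\log k)$ connections, for every $k\le n$. The resulting dimension is optimal, including its leading constant. Earlier guarantees for projections of nearly linear size either require the logarithm of the number of points to be at most about $\sqrt n$, or lose logarithmic factors in the dimension. Our main tool is a random orthogonal transformation of $\mathbf R^m$, with $O(m\log m)$ connections, that turns every unit vector into a subgaussian one. As a consequence, restricted isometries with the optimal number of rows can be applied in time $O(n\log n)$ at every sparsity.

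**Keywords** Random projection · Fast Johnson–Lindenstrauss transform · Linear networks · Robust concepts

## 1. Introduction

A learner that works from short random summaries of its stimuli has two costs. It must learn from the summaries, and it must first compute them. The first cost depends on the length of a summary, and the second on the number of connections in the network that produces it. Can both be kept small?

Arriaga and Vempala (2006) based their theory of robust concept learning on a projection computed by one layer of perceptrons. Their main projection theorem (Theorem 1 there, specialized in their Theorem 2) shows that a suitably scaled $k\times n$ matrix $A$ of independent signs or Gaussians satisfies, for every unit vector $x$,

$$\mathsf P\big(\big|\,\|Ax\|^2-1\big|>\epsilon\big)\le 2e^{-(\epsilon^2-\epsilon^3)k/4}.$$

The constant $1/4$ is best possible for any distribution of matrices, so the summaries cannot be made appreciably shorter. The network, however, joins every input to every output. This matters little for coarse distinctions among a few stimuli, where $k$ is small. For fine distinctions, or for very many stimuli, $k$ can be close to $n$, and the number of connections is then nearly quadratic.

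In this paper we show that most of these connections are unnecessary. For all $2\le k\le n$ and $0<\epsilon<1$, we construct a random network with $O(n\log k)$ connections such that

$$\mathsf P\big(\big|\,\|Ax\|^2-1\big|>\epsilon\big)\le 2\exp\Big(-\frac{\epsilon^2k}{4+C\epsilon^{1/3}}\Big),$$

where $C$ is an absolute constant. This is Theorem 2.

The model is described in Section 2. In Section 3 we build a small network that imitates a uniformly random rotation, even on events of exponentially small probability. The idea is to group the coordinates into blocks of polylogarithmic size. Hadamard transforms spread a vector over all but a polylogarithmic factor of the blocks. Independent rotations inside the blocks then remove this factor, because they supply far more randomness than is needed to describe how the mass is divided among the blocks. In Section 4 we obtain the projection by sampling coordinates, and apply it to sparse vectors and robust concepts.

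### 1.1. Related work

Random projection goes back to Johnson and Lindenstrauss (1984). For failure probability $\delta$, the least dimension that works for all $n$ is $(4+o(1))\epsilon^{-2}\ln(1/\delta)$ as $\epsilon,\delta\to0$ (Kane, Meka, & Nelson, 2011; Burr, Gao, & Knoll, 2018).

The study of fast projections began with Ailon and Chazelle (2009). The table lists guarantees for preserving the lengths of $e^r$ given vectors. Running times are per vector and omit constant factors.

| | Dimension $k$ | Time |
|---|---|---|
| Arriaga & Vempala (2006); Achlioptas (2003) | $(4+o(1))r/\epsilon^2$ | $nk$ |
| Kane & Nelson (2014) | $O(r/\epsilon^2)$ | $nr/\epsilon$ |
| Ailon & Chazelle (2009) | $O(r/\epsilon^2)$ | $n\log n+kr^2$ |
| Ailon & Liberty (2009), for $k\le n^{1/2-\Omega(1)}$ | $O(r/\epsilon^2)$ | $n\log k$ |
| Krahmer & Ward (2011) | $(r/\epsilon^2)\,\mathrm{polylog}\,n$ | $n\log n$ |
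| Jain et al. (2022) | $O(r/\epsilon^2)$ | $n\log n+\min\{nr,\ kr\log^2r\log^3n\}$ |
| Theorem 2 | $(4+o(1))r/\epsilon^2$ | $n\log k$ |

For constant $\epsilon$ and $r=n^{0.9}$, for instance, the time at optimal dimension falls from about $n^{1.8}$ to $O(n\log n)$. Bamberger and Krahmer (2021) obtain fast amortized bounds when many vectors are projected together. For restricted isometries, Ailon and Rauhut (2014) combine the optimal number of rows with time $O(n\log n)$ for sparsity up to roughly $\sqrt n$. We know of no earlier construction with optimal dimension and nearly linear time per vector over the whole range.

Several of our ingredients come from these works. Alternating Hadamard transforms with random signs is the method of Ailon and Liberty and of Ailon and Rauhut. Treating large coordinates deterministically and small ones by concentration follows Krahmer and Ward. Reducing the dimension in stages appears in Kane, Meka, and Nelson. Combining a global spreading step with a small random inner object is familiar from Euclidean sections of $\ell_1$ (Guruswami, Lee, & Wigderson, 2008). We start from an estimate of Rudelson and Vershynin (2008). The step that removes its logarithmic factors, Lemma 5, adapts the proof of the subgaussian Chevet inequality (Vershynin, 2018, Section 8.7) to vectors with prescribed block norms.

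## 2. The model

A *linear network* is a directed acyclic graph with real weights on its edges. Each unit other than an input computes the weighted sum of its predecessors. The *size* of the network is its number of edges. A random matrix has size at most $S$ if each of its values is computed by a network of size at most $S$. Reversing the edges shows that a matrix and its transpose have the same size.

For $m$ a power of two, let $H_m$ be the Walsh–Hadamard matrix. It is symmetric and orthogonal, its entries are $\pm m^{-1/2}$, and its size is $O(m\log m)$.

We need only one property of a uniformly random rotation.

**Definition 1.** A random orthogonal $m\times m$ matrix $W$ is a *$K$-mixer* if, for all $x,z\in\mathbf R^m$,

$$\mathsf E\,e^{\langle z,Wx\rangle}\le\exp\Big(\frac{K\|x\|^2\|z\|^2}{2m}\Big).$$

A mixer has mean zero, and its transpose is a $K$-mixer too. A uniformly random orthogonal matrix is a $1$-mixer of size $m^2$, since the even moments of a coordinate of a random unit vector are at most those of $N(0,1/m)$.

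We write $\log$ for the logarithm to base two, and $X\lesssim Y$ for $X\le CY$. The constant $C$ may change from line to line. It is absolute, except that in Lemmas 3–6 it may depend on $K$.

The subgaussian norm is $\|X\|_{\psi_2}=\inf\{a>0:\mathsf Ee^{X^2/a^2}\le2\}$. We use its standard equivalence with Gaussian tail bounds and, for centered variables, with Gaussian bounds on the moment generating function.

### 2.1. Connection to existing models

A network of size $S$ is evaluated in $O(S)$ arithmetic operations. The projection of Arriaga and Vempala is the case of a single complete layer. We allow several layers.

As in constructions based on restricted isometries, our randomness is used in two stages. A *setup* stage draws some matrices and fixes them. With probability at least $0.99$, these matrices have certain properties that do not refer to any input vector. The remaining weights are drawn in the second stage, and the tail bounds of Theorems 1 and 2 hold for every successful setup.

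Both stages take polynomial time in real arithmetic. Fixing one successful setup gives a distribution with the stated tails. When the setup is sampled, its failure probability is paid once, regardless of the number of vectors projected.

## 3. The main tool: mixers with few connections

We first recall three published results.

**Fact 1 (Talagrand, 1995).** *If $\sigma$ is uniform on $\{-1,1\}^m$ and $\mathcal K\subseteq\mathbf R^m$ is closed and convex, then for all $u>0$,*

$$\mathsf P(\sigma\in\mathcal K)\,\mathsf P(\mathrm{dist}(\sigma,\mathcal K)>u)\le e^{-u^2/16}.$$

**Fact 2 (generic chaining and majorizing measures; Vershynin, 2018, Theorems 8.5.5 and 8.6.1).** *Let $\mathcal T\subseteq\mathbf R^d$ be compact and contain $0$. Let $(X_a)_{a\in\mathcal T}$ be a continuous centered process with $X_0=0$ and $\|X_a-X_{a'}\|_{\psi_2}\le\|a-a'\|$. Let $g$ be a standard Gaussian vector. Then for $u\ge1$, with probability at least $1-2e^{-u^2}$,*

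$$\sup_{a\in\mathcal T}|X_a|\lesssim\mathsf E\sup_{a\in\mathcal T}\langle g,a\rangle+u\sup_{a\in\mathcal T}\|a\|.$$

**Fact 3 (Rudelson & Vershynin, 2008).** *Let $x_1,\dots,x_N\in[-1,1]^N$, let $\sigma_1,\dots,\sigma_N$ be independent random signs, and let $2\le s\le N$. Writing $M_{T,T}$ for a principal submatrix of $M$,*

$$\mathsf E\max_{|T|\le s}\Big\|\Big(\sum_i\sigma_ix_ix_i^{\top}\Big)_{T,T}\Big\|\lesssim\sqrt s\,\log^2N\;\max_{|T|\le s}\Big\|\Big(\sum_ix_ix_i^{\top}\Big)_{T,T}\Big\|^{1/2}.$$

The next two lemmas are standard. Their proofs are in the appendix.

**Lemma 1.** *Let $\Sigma$ be positive semidefinite, and let $Y$ be a random vector with $\mathsf Ee^{\langle z,Y\rangle}\le e^{z^\top\Sigma z/2}$ for all $z$. Then for all $r>0$,*

$$\mathsf P\big(\|Y\|^2>2\,\mathrm{tr}\,\Sigma+4r\|\Sigma\|\big)\le e^{-r}.$$

**Lemma 2.** *Let $N$ be a sufficiently large power of two, and let $D$ be a diagonal matrix of independent random signs. With probability at least $1-N^{-2}$, for every $j$, all $j\times j$ submatrices of $G=H_NDH_N$ have norm $\lesssim\sqrt{j/N}\log^2N$.*

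We now show how to turn a mixer in dimension $B$ into a mixer in a much larger dimension $m$. Until the end of Lemma 6, $m$ and $B$ are powers of two, $m$ is sufficiently large, and

$$\lambda=\log m,\qquad\lambda^{28}\le B\le\sqrt m,\qquad N=m/B.$$

Divide the coordinates into $N$ blocks of size $B$. Write $x_b$ for block $b$ of a vector $x$, and $P_S$ for the projection onto a set $S$ of blocks. Define

$$\|x\|_{[j]}=\max_{|S|\le j}\|P_Sx\|,\qquad\rho_U(i,j)=\max_{|S|\le i,\ |T|\le j}\|P_SUP_T\|,\qquad\rho_U(j)=\rho_U(j,j).$$

The *$j$-tail* of $x$ is obtained by setting its $j$ largest blocks to zero. It is at distance $\|x\|_{[j]}$ from $x$, and each of its blocks has norm at most $\|x\|_{[j]}/\sqrt j$.

Suppose a $K$-mixer on $\mathbf R^B$ is given. A *layer* is a block diagonal matrix $L$ whose $N$ blocks are independent copies of this mixer. By independence,

$$\mathsf E\,e^{\langle v,Lw\rangle}\le\exp\Big(\frac K{2B}\sum_b\|v_b\|^2\|w_b\|^2\Big).\tag{1}$$

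For each set of $j$ blocks, choose a $1/4$-net of the unit vectors supported there, with at most $9^{jB}$ points. Let $\mathcal N_j$ be the union of these nets. Since $N\le2^B$,

$$|\mathcal N_j|\le N^j9^{jB}\le e^{3jB}.$$

Our first observation is that a layer does not undo any spreading achieved on either side of it.

**Lemma 3.** *Fix orthogonal matrices $U,V$, a unit vector $x$, and $1\le j\le N$. Let $L$ be a layer.*

1. *With probability at least $1-e^{-4jB}$, we have $\|ULx\|_{[j]}\lesssim\min\{\rho_U(j),\|x\|_{[j]}\}$.*
2. *With probability at least $1-e^{-jB}$, we have $\rho_{ULV}(j)\lesssim\min\{\rho_U(j),\rho_V(j)\}$.*

**Proof:** Let $v$ be a unit vector with $j$-tail $v'$. By (1), $\langle v',Lx\rangle$ is subgaussian with variance parameter $K\|v\|_{[j]}^2/(jB)$. Hence

$$\mathsf P\big(|\langle v,Lx\rangle|>(1+4\sqrt K)\|v\|_{[j]}\big)\le2e^{-8jB}.$$

By the symmetry of (1), the same holds with $\|x\|_{[j]}$ in place of $\|v\|_{[j]}$.

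Apply this to $v=U^\top z$ for every $z\in\mathcal N_j$. Each such $v$ has $\|v\|_{[j]}\le\rho_U(j)$, and the total failure probability is at most $2e^{-5jB}$. Part 1 follows because $\|y\|_{[j]}\le\frac43\max_{z\in\mathcal N_j}\langle z,y\rangle$ for every $y$.

For part 2, apply part 1 to $x=Vz$ for every $z\in\mathcal N_j$. Here $\|x\|_{[j]}\le\rho_V(j)$, and passing from the net to the sphere loses another factor $4/3$. □

Fix a matrix $G$ satisfying Lemma 2, and put

$$\mathbf G=G\otimes I_B,\qquad\mathbf H=H_N\otimes I_B,\qquad j_0=\lceil N/\lambda^{16}\rceil.$$

These matrices act across the blocks. We have

$$\rho_{\mathbf G}(j)\lesssim\lambda^2\sqrt{j/N},\qquad\rho_{\mathbf G}(j_0)\lesssim\lambda^{-6},\qquad j_0B\ge\lambda^{12}N.\tag{2}$$

The first bound says nothing when $j/N$ exceeds $\lambda^{-4}$. We extend it to that range one side at a time.

**Lemma 4.** *Let $F=\mathbf HL\mathbf G$, where $L$ is a layer. With probability at least $1-4e^{-B}$, the following hold.*

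1. *$\rho_F(j)\lesssim\lambda^2\sqrt{j/N}$ for all $j$.*
2. *$\rho_F(j,j_0)\lesssim\sqrt{j/N}+\lambda^{-6}$ for all $j$.*
3. *Every $B\times B$ block $F_{cb}$ has squared Frobenius norm $\|F_{cb}\|_{\mathrm F}^2\lesssim B/N$.*

**Proof:** Part 1 follows from Lemma 3 and (2). Its failure probability is at most $\sum_{j\ge1}e^{-jB}\le2e^{-B}$.

For a fixed vector $y$ and a set $S$ of blocks, (1) shows that $P_S\mathbf HLy$ satisfies the hypothesis of Lemma 1 with

$$\Sigma=\frac KB\,P_S\mathbf H\,\mathrm{diag}\big(\|y_b\|^2I_B\big)\,\mathbf HP_S.$$

The entries of $H_N$ all have square $1/N$, so

$$\mathrm{tr}\,\Sigma=K\|y\|^2\frac{|S|}N,\qquad\|\Sigma\|\le\frac KB\max_b\|y_b\|^2.$$

For part 2, take $x\in\mathcal N_{j_0}$ and let $y$ be the $j_0$-tail of $\mathbf Gx$. By (2), we have $\|\mathbf Gx-y\|\lesssim\lambda^{-6}$ and $\|\Sigma\|\lesssim\lambda^{-12}/(j_0B)$. Lemma 1 with $r=5j_0B$ gives

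$$\|P_SFx\|\lesssim\sqrt{|S|/N}+\lambda^{-6}.$$

There are at most $2^Ne^{3j_0B}\le e^{4j_0B}$ pairs $(S,x)$. The bound therefore holds for all of them, except with probability $e^{-B}$. It extends from the net to the sphere as before.

For part 3, take $S=\{c\}$ and let $y$ be a column of $\mathbf G$. Now $\Sigma=\frac K{BN}P_S$ exactly. Lemma 1 with $r=2B$ shows that the corresponding column of $F$ has squared norm at most $10K/N$ on block $c$. This holds for all columns and all $c$, except with probability $mNe^{-2B}\le e^{-B}$. Summing over the $B$ columns in block $b$ proves the claim. □

The next lemma is the central step. Its bound has no logarithmic factor, so it remains useful when $j$ is a small constant fraction of $N$.

**Lemma 5.** *Fix $F$ satisfying Lemma 4, and let $U=FLF^\top$, where $L$ is a new layer. With probability at least $1-3e^{-B}$,*

$$\rho_U(j)\lesssim(j/N)^{1/3}\qquad\text{for all }1\le j\le N.$$

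**Proof:** First suppose $j/N\le\lambda^{-12}$. Lemma 3 and part 1 of Lemma 4 give

$$\rho_U(j)\lesssim\lambda^2\sqrt{j/N}\le(j/N)^{1/3}.$$

The total failure probability for these $j$ is at most $2e^{-B}$.

Now suppose $j/N>\lambda^{-12}$. We prove the stronger bound $\rho_U(j)\lesssim\sqrt{j/N}$. Let $z,x$ be unit vectors supported on sets $S,T$ of $j$ blocks each. Let $v,w$ be the $j_0$-tails of $F^\top z$ and $F^\top x$. By part 2 of Lemma 4, each of the discarded parts has norm at most $\rho_F(j,j_0)\lesssim\sqrt{j/N}$. Thus

$$|\langle z,Ux\rangle|\le|\langle v,Lw\rangle|+C\sqrt{j/N}.\tag{3}$$

We classify the tails by their block norms. A *profile* is a vector $p$ of $N$ nonnegative multiples of $1/N$ such that

$$\sum_bp_b\le2,\qquad\max_bp_b\le2/j_0.$$

There are at most $\binom{3N}N\le8^N$ profiles. Define

$$\mathcal V(S,p)=\Big\{P_{\mathrm{supp}\,p}F^\top z:\ z=P_Sz,\ \|z\|\le1,\ \|(F^\top z)_b\|^2\le p_b\text{ for all }b\in\mathrm{supp}\,p\Big\}.$$

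This set is compact and contains $0$. Rounding each $\|v_b\|^2$ up to a multiple of $1/N$ gives a profile $p$ with $v\in\mathcal V(S,p)$. Likewise, $w\in\mathcal V(T,q)$ for some profile $q$.

Fix $S,T,p,q$, and consider the process $X(v,w)=\langle v,Lw\rangle$ on $\mathcal V(S,p)\times\mathcal V(T,q)$. Let $\sqrt p$ denote the operator that multiplies block $b$ by $\sqrt{p_b}$, and set

$$\phi(v,w)=B^{-1/2}\big(\sqrt q\,v,\ \sqrt p\,w\big).$$

Only blocks with $p_bq_b>0$ contribute to $X$, so $X$ is a continuous function of $\phi$. Its increments are

$$X(v,w)-X(\tilde v,\tilde w)=\langle v-\tilde v,Lw\rangle+\langle\tilde v,L(w-\tilde w)\rangle.$$

Apply (1) to each term, using $\|w_b\|^2\le q_b$ and $\|\tilde v_b\|^2\le p_b$. The triangle inequality gives

$$\|X(v,w)-X(\tilde v,\tilde w)\|_{\psi_2}\lesssim\|\phi(v,w)-\phi(\tilde v,\tilde w)\|.$$

We can therefore apply Fact 2 to the image of $\phi$. Its radius is at most $2/\sqrt{j_0B}$. To bound its Gaussian width, we use part 3 of Lemma 4:

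$$\mathsf E\sup_{v\in\mathcal V(S,p)}\langle g,\sqrt q\,v\rangle\le\mathsf E\big\|P_SFP_{\mathrm{supp}\,p}\sqrt q\,g\big\|\le\Big(\sum_{c\in S}\sum_bq_b\|F_{cb}\|_{\mathrm F}^2\Big)^{1/2}\lesssim\sqrt{\frac{jB}N}.$$

The same estimate holds for $w$. Taking $u^2=8N$ in Fact 2 and using (2), we get

$$\sup|X|\lesssim\sqrt{\frac jN}+\sqrt{\frac N{j_0B}}\le\sqrt{\frac jN}+\lambda^{-6}\le2\sqrt{\frac jN},$$

except with probability $2e^{-8N}$.

Over all $j$, there are at most $4^N\cdot64^N$ choices of $(S,T,p,q)$. Since $N\ge B$, the probability that the bound fails for any of them is at most $2e^{-2N}\le e^{-B}$. Together with (3), this proves the lemma. □

**Lemma 6.** *Fix $U$ satisfying Lemma 5, and let $L_1,L_2,L_3$ be new independent layers. Then*

$$W=(UL_1)^\top L_2\,(UL_3)$$

*is a $K'$-mixer on $\mathbf R^m$, where $K'$ depends only on $K$. If the given mixer on $\mathbf R^B$ has size $aB$, then $W$ has size $O(m(a+\log m))$.*

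**Proof:** The size bound holds because $W$ is a product of a bounded number of layers, their transposes, sign matrices and copies of $\mathbf H$.

Fix unit vectors $z,x$, and let $v=UL_1z$ and $w=UL_3x$. Let $1\le r\le m$ and $i=\lceil r/B\rceil$. By part 1 of Lemma 3, except with probability $2\sum_{j\ge i}e^{-4jB}\le e^{-r}$, we have

$$\|v\|_{[j]},\ \|w\|_{[j]}\lesssim(j/N)^{1/3}\qquad\text{for all }j\ge i.$$

Condition on such $v$ and $w$. Let $E$ consist of the $i-1$ largest blocks of $v$ and the $i-1$ largest blocks of $w$. If $i=1$, then $E$ is empty. Otherwise $2(i-1)\ge i$, and the contribution of $E$ to $\langle v,L_2w\rangle$ is at most

$$\|v\|_{[2i-2]}\|w\|_{[2i-2]}\lesssim\Big(\frac{i-1}N\Big)^{2/3}\le\sqrt{\frac rm}.$$

For $j\ge i$, the $j$th largest block of $v$ has squared norm $\lesssim(j/N)^{2/3}/j$. Hence

$$\sum_{b\notin E}\|v_b\|^4\lesssim N^{-4/3}\sum_{j\le N}j^{-2/3}\lesssim\frac1N,$$

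and the same is true of $w$. By (1) and the Cauchy–Schwarz inequality, the blocks outside $E$ contribute a subgaussian variable with variance parameter $\lesssim1/(BN)=1/m$. Therefore

$$\mathsf P\big(|\langle z,Wx\rangle|>C\sqrt{r/m}\big)\le3e^{-r}.$$

For $r>m$ this is trivial. Since $\mathsf EL_2=0$, the variable $\langle z,Wx\rangle$ is centered, and the bound in Definition 1 follows. □

Each use of Lemma 6 increases $K$, but two uses are enough.

**Theorem 1.** *There is an absolute constant $K$ such that, for every power of two $m\ge2$, there is a $K$-mixer on $\mathbf R^m$ of size $O(m\log m)$. The setups for all $m$ succeed simultaneously with probability at least $0.99$.*

**Proof:** For $m$ below a large constant $m_1$, use a uniformly random orthogonal matrix. Otherwise, let $B$ be the least power of two that is at least $\log^{28}m$, and let $B'$ be the least power of two that is at least $\log^{28}B$.

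Start from a uniformly random orthogonal matrix on $\mathbf R^{B'}$. Lemma 6 gives a mixer on $\mathbf R^B$ of size $O(BB')$. A second application gives a mixer on $\mathbf R^m$ of size $O(m(B'+\log m))$. This is $O(m\log m)$, because $B'=O((\log\log m)^{28})$.

The setup consists of the choices of $G$, $F$ and $U$ in the two applications. By Lemmas 2, 4 and 5, it fails with probability at most $2/B+2/m$. The sum of these bounds over all powers of two $m\ge m_1$ is less than $0.01$ when $m_1$ is large. □

## 4. Reducing dimensionality efficiently

Our projection mixes a vector and keeps a random sample of its coordinates. The accuracy of this step is governed by the fourth moment of the coordinates. We use the following form of Bernstein's inequality.

**Fact 4 (Bernstein's inequality with Hoeffding, 1963, Theorem 4).** *Consider a finite population in $[0,\beta]$ with mean $\mu$ and variance $\nu$. The mean of $k$ random draws without replacement differs from $\mu$ by more than $\tau$ with probability at most $2\exp(-k\tau^2/(2\nu+2\beta\tau/3))$.*

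### 4.1. Sampling coordinates

Let $m$ be a power of two and let $k\le m$. Define

$$Q_{m,k}=\sqrt{m/k}\;R\,H_mD\,W.$$

Here $W$ is the mixer of Theorem 1, $D$ is a diagonal matrix of random signs, and $R$ selects $k$ distinct coordinates uniformly at random. The three are independent. The size of $Q_{m,k}$ is $O(m\log m)$.

The factor $H_mD$ brings the fourth moment down to its Gaussian value $3$. This is the source of the sharp constant.

**Lemma 7.** *Let $x$ be a unit vector, let $1\le s\le m$ be an integer, and put $\Lambda=\ln(em/s)$. With probability at least $1-3e^{-s}$, the vector $y=H_mDWx$ is a sum $y'+y''$ of vectors with disjoint supports such that*

$$\|y'\|^2\lesssim\frac{s\Lambda}m,\qquad\|y''\|_\infty^2\lesssim\frac\Lambda m,\qquad m\|y''\|_4^4\le3+C\Big(\frac sm\Big)^{1/5}.$$

**Proof:** Both $W$ and $H_mDW$ are $K$-mixers. Apply Lemma 1 with $r=s\Lambda+s$ to each of the at most $e^{s\Lambda}$ sets of $s$ coordinates. Except with probability $2e^{-s}$, the $s$ largest coordinates of $Wx$ have squared norm $\lesssim s\Lambda/m$, and so do those of $y$.

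Condition on a value of $Wx$ with this property. Let $v$ be $Wx$ with its $s$ largest coordinates set to zero, so that $\|v\|_\infty^2\lesssim\Lambda/m$. Write $\sigma$ for the diagonal of $D$ and $\circ$ for the coordinatewise product. Each coordinate of $H_m(\sigma\circ v)$ is a sum of independent signed terms with total variance at most $1/m$. Hence $\mathsf E\|H_m(\sigma\circ v)\|_4^4\le3/m$.

By Markov's inequality, the convex set

$$\mathcal K=\big\{\xi\in\mathbf R^m:\ m\|H_m(\xi\circ v)\|_4^4\le3(1+s/m)\big\}$$

contains $\sigma$ with probability at least $s/(2m)$. By Fact 1, except with probability $e^{-s}$, there is a $\xi\in\mathcal K$ with

$$\|\sigma-\xi\|^2\le16\big(s+\ln(2m/s)\big)\lesssim s\Lambda.$$

Write $y=H_m(\xi\circ v)+f$. Then

$$\|f\|\le\|Wx-v\|+\|v\|_\infty\|\sigma-\xi\|\lesssim\Lambda\sqrt{s/m}.$$

Let $y'$ be the restriction of $y$ to the positions of the $s$ largest coordinates of $y$ and of the $s$ largest coordinates of $f$. The first two claims follow at once. Outside these positions, the fourth powers of the coordinates of $f$ sum to at most $\|f\|^4/s$. Therefore

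$$m^{1/4}\|y''\|_4\le\big(3(1+s/m)\big)^{1/4}+C\Lambda(s/m)^{1/4}\le3^{1/4}+C(s/m)^{1/5}.$$

Taking fourth powers gives the last claim. □

**Lemma 8.** *With $x,s,\Lambda$ as in Lemma 7, and for every $\tau>0$,*

$$\mathsf P\Big(\big|\,\|Q_{m,k}x\|^2-1\big|>\tau+\frac{Cs\Lambda}k\Big)\le3e^{-s}+2\exp\Big(-\frac{k\tau^2}{4+C(s/m)^{1/5}+C\Lambda\tau}\Big).\tag{4}$$

*In particular,*

$$\big\|\,\|Q_{m,m/2}\,x\|^2-1\big\|_{\psi_2}\lesssim m^{-1/2}.\tag{5}$$

**Proof:** Condition on a vector $y$ satisfying Lemma 7. The contribution of $y'$ to $\|Q_{m,k}x\|^2$ lies between $0$ and $(m/k)\|y'\|^2\lesssim s\Lambda/k$.

The contribution of $y''$ is the mean of $k$ draws without replacement from the numbers $m(y''_i)^2$. These numbers lie in $[0,C\Lambda]$ and have mean $\mu=1-\|y'\|^2$. Their variance is

$$m\|y''\|_4^4-\mu^2\le2+C(s/m)^{1/5}.$$

Fact 4 now gives (4).

For (5), take $k=m/2$ and $\tau=C_1\sqrt{s/m}$ with $C_1$ a large constant. Since $\Lambda\sqrt{s/m}\le2$, the error exceeds $C\sqrt{s/m}$ with probability at most $5e^{-s}$, for every integer $1\le s\le m$. The error is always at most $1$, so (5) follows. □

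### 4.2. The projection

A single sampling step is accurate as long as $m/k$ is not too large. To reach that situation, we first halve the dimension repeatedly. The early halvings act on short pieces of the vector, which keeps the size at $O(n\log k)$. After padding with zeros, we may assume that $n$ is a power of two.

**Projection Algorithm:**

> 1. Let $m$ be the smaller of $n$ and the least power of two that is at least $k/\epsilon^2$.
> 2. For $j=0,1,\dots$, as long as $n_j=n/2^j$ exceeds $m$: cut the current vector into pieces of length $m_j=\min\{n_j,2^{j+1}m\}$, and apply a new copy of $Q_{m_j,m_j/2}$ to each piece.
> 3. Apply a new copy of $Q_{m,k}$ and output the result.

The random choices do not depend on the input, so the algorithm computes a random linear map. We can now prove our main result.

**Theorem 2 (Neuronal projection with few connections).** *There is an absolute constant $C$ such that, for all $2\le k\le n$ and $0<\epsilon<1$, there is a random $k\times n$ matrix $A$ of size at most $Cn\log k$ with the following property. For every $x\in\mathbf R^n$,*

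$$\mathsf P\Big[(1-\epsilon)\|x\|^2\le\|Ax\|^2\le(1+\epsilon)\|x\|^2\Big]\ge1-2\exp\Big(-\frac{\epsilon^2k}{4+C\epsilon^{1/3}}\Big).$$

**Proof:** It suffices to treat $\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$. For larger $\epsilon$, we use the matrix for $\epsilon_0$ and increase $C$. We may also assume that $\|x\|=1$ and $\epsilon^2k\ge1$, since the probability bound is vacuous when $\epsilon^2k<1$. Let $A$ be the map computed by the algorithm. Then

$$k\le m\le2k/\epsilon^2\le2k^2.$$

Up to a constant factor, the size of $A$ is at most

$$m\log m+\sum_{j\ge0}\frac n{2^j}\,(j+1+\log m)\lesssim n\log k.$$

Let $1+\Delta_j$ be the factor by which round $j$ of step 2 changes the squared length. If the current vector is zero, put $\Delta_j=0$. Given the earlier rounds, $\Delta_j$ is a convex combination of the relative errors on the pieces. So (5) gives $\|\Delta_j\|_{\psi_2}\lesssim m_j^{-1/2}$, conditionally and hence unconditionally. By the triangle inequality,

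$$\Big\|\sum_j|\Delta_j|\Big\|_{\psi_2}\lesssim\sum_j\Big(n_j^{-1/2}+(2^{j+1}m)^{-1/2}\Big)\lesssim m^{-1/2}.$$

Set $s=\lceil\epsilon^{5/3}k\rceil$, so that $s\le2\epsilon^{5/3}k$. If step 2 is used at all, then $m\ge k/\epsilon^2$. Hence, except with probability $2e^{-s}$,

$$\sum_j|\Delta_j|\lesssim\sqrt{s/m}\lesssim\epsilon^{4/3}.$$

In that case step 2 changes the squared length by a factor $1\pm C\epsilon^{4/3}$.

For step 3 we use (4) with the same $s$. Here $\Lambda\lesssim\ln(1/\epsilon)$, and so

$$s\Lambda/k\lesssim\epsilon^{4/3},\qquad(s/m)^{1/5}\lesssim\epsilon^{1/3},\qquad\Lambda\epsilon\lesssim\epsilon^{1/3}.$$

Take $\tau=\epsilon-C_2\epsilon^{4/3}$, where $C_2$ is large enough to absorb the other errors of both steps. Writing $a=\epsilon^2k\ge1$, we obtain

$$\mathsf P\big(\big|\,\|Ax\|^2-1\big|>\epsilon\big)\le5e^{-s}+2\exp\Big(-\frac a{4+C\epsilon^{1/3}}\Big).$$

Since $s\ge\epsilon^{-1/3}a$, the first term is at most $\epsilon e^{-a}$ when $\epsilon_0$ is small. The sum is therefore at most $e^{\epsilon a}$ times the second term. Increasing $C$ absorbs this factor. □

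The matrix $A$ is sampled in the two stages of Section 2.1, and its only setup is that of Theorem 1. In the corollaries, if the prescribed $k$ exceeds $n$, we use the identity instead.

**Corollary 1.** *Distortion $\epsilon$ and failure probability $\delta$ can be achieved with*

$$k=\big\lceil(4+C\epsilon^{1/3})\,\epsilon^{-2}\ln(2/\delta)\big\rceil$$

*outputs and $O(n\log k)$ connections, for all $n$ and all $\epsilon,\delta\in(0,1)$.*

### 4.3. Sparse vectors

Since $\delta$ may be exponentially small, Theorem 2 can be applied to all sparse vectors at once. The argument is that of Baraniuk et al. (2008).

**Corollary 2.** *For all $1\le s\le n$ and $0<\epsilon<1$, there is a matrix $A$ with $k=O(\epsilon^{-2}s\ln(en/s))$ rows and size $O(n\log k)$ such that*

$$\big|\,\|Ax\|^2-\|x\|^2\big|\le\epsilon\|x\|^2$$

*for every $x$ with at most $s$ nonzero coordinates. The construction produces such a matrix with probability at least $0.98$, setup included.*

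**Proof:** For each support of size $s$, take a $1/4$-net of the corresponding unit sphere. There are at most $(9en/s)^s$ points in all. Apply Corollary 1 with distortion $\epsilon/2$ and $\delta=0.01\,(9en/s)^{-s}$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. Using this for the principal submatrices of $A^\top A-I$ gives the claim. □

### 4.4. Robust concepts

Consider an intersection of $t$ half-spaces $\langle h_i,x\rangle\ge0$ with unit normals, and examples in the unit ball. In the terminology of Arriaga and Vempala, the concept is *$\ell$-robust* if, almost surely, an example is farther than $\ell$ from every point with the opposite label. Positive examples then satisfy $\langle h_i,x\rangle\ge\ell$ for all $i$. Each negative example satisfies $\langle h_i,x\rangle<0$ for some $i$.

**Corollary 3.** *Let $0<\ell,\delta<1$. Any $M$ examples of such a concept can be projected to dimension $k=O(\ell^{-2}\ln(2Mt/\delta))$ in total time $O(Mn\log k)$, so that the following holds with probability at least $1-\delta$. Every positive example has $\langle Ah_i,Ax\rangle\ge3\ell/4$ for all $i$, and every negative example has $\langle Ah_i,Ax\rangle<\ell/4$ for some $i$.*

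**Proof:** Apply Corollary 1 with $\epsilon=\ell/4$ to the $2Mt$ vectors $h_i\pm x$. By polarization,

$$|\langle Ah_i,Ax\rangle-\langle h_i,x\rangle|\le\frac\epsilon4\big(\|h_i+x\|^2+\|h_i-x\|^2\big)\le\frac\ell4.\qquad\square$$

The projected sample is thus consistent with an intersection of $t$ half-spaces with thresholds $\ell/2$. In the learning algorithms of Arriaga and Vempala, the cost of projection falls from $nk$ to $O(n\log k)$ per example. The search for a hypothesis after projection is a separate problem, for which see Klivans and Servedio (2008) and Patel and Vempala (2026).

## 5. Discussion

### 5.1. The cost of a random summary

Theorem 2 shows that summaries of asymptotically optimal length can be computed with only logarithmically many connections per input. This holds however fine the distinctions to be preserved, and however many stimuli there are.

The saving has a price. The network has many layers, some of its weights are real numbers rather than signs, and our constants are far too large for practice. The correction to the leading exponent is of order $\epsilon^{7/3}k$, compared with $\epsilon^3k$ for a complete layer.

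### 5.2. Open problems

We do not know how to check efficiently that a setup has succeeded. Is there an explicit matrix of size $O(m\log m)$ with the property in Lemma 5? Can a network of size $O(n\log k)$ match the Gaussian large deviation rate for each fixed $\epsilon$, and not only as $\epsilon\to0$? Finally, we have proved no lower bound on size. When $k$ is proportional to $n$, are $n\log n$ connections necessary?

## Appendix

**Proof:** (of Lemma 1.) We may assume $\Sigma\ne0$. Let $\theta=1/(4\|\Sigma\|)$, let $g$ be an independent standard Gaussian vector, and let $\mu_i$ be the eigenvalues of $\Sigma$. Then

$$\mathsf Ee^{\theta\|Y\|^2}=\mathsf Ee^{\sqrt{2\theta}\langle g,Y\rangle}\le\mathsf Ee^{\theta g^\top\Sigma g}=\prod_i(1-2\theta\mu_i)^{-1/2}\le e^{2\theta\,\mathrm{tr}\,\Sigma}.$$

The last step uses $(1-y)^{-1/2}\le e^y$ for $0\le y\le1/2$. Markov's inequality completes the proof. □

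**Proof:** (of Lemma 2.) Let $\sigma$ be the diagonal of $D$. For $2\le s\le N$, define

$$f_s(\sigma)=\max_{|T|\le s}\|G_{T,T}\|=\sup_x\Big|\sum_i\sigma_i(H_Nx)_i^2\Big|,$$

where $x$ ranges over unit vectors with at most $s$ nonzero coordinates. Fact 3, applied to the rows of $\sqrt NH_N$, gives $\mathsf Ef_s\lesssim\sqrt{s/N}\log^2N$.

As a function on $\mathbf R^N$, $f_s$ is convex. Its Lipschitz constant is at most

$$\sup_x\|H_Nx\|_4^2\le\sup_x\|H_Nx\|_\infty\le\sqrt{s/N}.$$

The convex set $\{f_s\le2\,\mathsf Ef_s\}$ contains $\sigma$ with probability at least $1/2$. By Fact 1 with $u=\log^2N$, we have $f_s\lesssim\sqrt{s/N}\log^2N$, except with probability $2e^{-(\log^4N)/16}\le N^{-3}$.

Take a union bound over $s$. Every $j\times j$ submatrix lies in a principal submatrix of order $\min\{2j,N\}$, and the lemma follows. □
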